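\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{\bf Alternating level sets without common roots and their relation to exact semidefinite formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small {\bf Abstract}\ We study quadratic programs with any number of quadratic constraints, no two of which are active at the same feasible point. The level sets can still alternate: one sheet of a hyperboloid may be feasible while the other is cut off. We determine when such a problem has a semidefinite formulation that is exact for all quadratic objectives. If the feasible set lies on the convex side of every such sheet, or inside a shell between concentric hyperboloids, we give a formulation of polynomial size. In all other cases there is none of any size, although the level sets may be disjoint. The only sheets left out are plane hyperbola branches, and cylinders over them, with the feasible set on the concave side. We also prove a converse to a theorem of Nguyen and Sheu: for two constraints, one of which has three negative eigenvalues, an exact formulation exists only when the level sets do not alternate.

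\medskip
{\bf Key words}\ Non-convex quadratic programming, alternating level sets, $\mathcal S$-procedure, spectrahedral shadow, sums of squares, GTRS.
\end{quote}

\section{Introduction}

Let $f,g_1,\dots,g_m$ be real polynomials of degree at most two on $\R^n$. Our subject is the problem
\[
{\rm(P)}\qquad \inf\{f(x):x\in\D\},\qquad \D=\{g_1\le0\}\cap\dots\cap\{g_m\le0\}.
\]
Throughout, $\D\ne\emptyset$ and every $g_i$ takes both signs. (A constraint of one sign is either void or confines $x$ to an affine subspace.) We write $M(\phi)$ for the symmetric matrix with $\phi(x)=(1,x)^TM(\phi)(1,x)$, and $\N(E)$ for the cone of quadratics that are nonnegative on a set $E$.

We say that $\D$ has an \emph{exact SDP} if $\N(\D)$ is a spectrahedral shadow, that is, an affine image of the feasible set of a semidefinite program. The optimal value $\sup\{\gamma:f-\gamma\in\N(\D)\}$ is then given by an SDP for every $f$. Conversely, suppose that minimizing $M(f)\bullet X$ over one fixed shadow gives the optimal value for every $f$. Then $\N(\D)$ is the dual cone of that shadow, and so is itself a shadow \cite[2011]{GN}. The simplest exact SDP arises when the $\mathcal S$-procedure is \emph{lossless}, which means that
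\begin{equation}\label{sproc}
f\in\N(\D)\ \Longrightarrow\ (\exists\lambda_1,\dots,\lambda_m\ge0)\quad f+\textstyle\sum_i\lambda_ig_i\ge0\ \text{ on }\R^n .
\end{equation}

Exact SDPs are known for the following classes, among others.
\begin{itemize}
\item{[GTRS]} One quadratic function bounded on one or both sides \cite[2007]{PT}, \cite[2015]{WX}, \cite[2016]{XWS}.
\item{[Non-Alter]} Two constraints, neither of which changes sign on the zero set of the other. See Ye and Zhang \cite[2003]{YZ} and Nguyen and Sheu \cite[2020]{NS}.
\item{[Hollows]} Any number of constraints whose entire zero sets are feasible \cite[2018]{YAB}, \cite[2024]{JY}, \cite[2024]{AKK}, \cite[2025]{KKA}.
\item{[Cuts]} A ball with non-intersecting linear cuts \cite[2003]{SZ}, \cite[2015]{BY}, and the intersection of two balls \cite[2023]{KOY}, \cite[2023]{Burer}.
\end{itemize}

Nguyen and Sheu suggest that (P) becomes hard when the level sets alternate. In their two illustrations \cite[Examples 2.2 and 2.3]{NS} the level sets alternate without ever meeting. This raises a question that appears not to have been considered. \emph{If the constraint surfaces do not meet, which alternations can be repaired by a larger SDP, and which cannot?} We answer it for the following class.

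\begin{itemize}
\item{[One-Active]} Problems (P) that satisfy Assumption 1.
\end{itemize}
\noindent{\bf Assumption 1:} At each point of $\D$, at most one of $g_1,\dots,g_m$ vanishes.
\medskip

In this class, alternation means that some constraint has a two-sheeted zero set of which exactly one sheet is feasible. We call that sheet \emph{lone}. A curved lone sheet is \emph{convex} or \emph{concave} according to the side on which $\D$ lies. A concave one is \emph{shielded} if a concentric constraint confines $\D$ to a shell along it. The precise definitions are in Section 2. We leave out one low-dimensional case.

\medskip
\noindent{\bf Assumption 2:} No concave lone sheet belongs to a constraint whose Hessian has rank two.
\medskip

Our main result, Theorem \ref{main}, says that a lone sheet always destroys \eqref{sproc}, and that under Assumptions 1 and 2
\[
\D\text{ has an exact SDP}\iff\text{every concave lone sheet is shielded.}
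\]
Section 3 proves the obstruction behind the forward implication. It is local and does not need Assumption 1, so it also yields a converse for [Non-Alter] (Corollary \ref{converse}). Section 4 constructs the SDPs, including a new one for a single component of a hyperbolic [GTRS].

Argue, K{\i}l{\i}n\c{c}-Karzan and Wang \cite[2023]{AKW} determined when the \emph{standard} relaxation of two homogeneous constraints is always exact. To exclude all relaxations we use the sums-of-squares method of Scheiderer \cite[2018]{Sch}, in the form given by Fawzi \cite[2021]{Fawzi}. The idea of testing sums of squares with fractional powers of the variables is taken from Bodirsky, Kummer and Thom \cite[2024]{BKT}.

\section{Which level sets can alternate without meeting?}

\noindent{\bf $-$ Sheets.} A \emph{sheet} of $g_i$ is a connected component of $\{g_i=0\}$. Under Assumption 1, the feasible part of a sheet is both open and closed in it. So every sheet is either entirely feasible or entirely infeasible.

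The affine normal forms show (see also \cite[2020]{NCS}) that $\{g_i=0\}$ is disconnected exactly when, in suitable affine coordinates,
\begin{equation}\label{normal}
g_i=\pm(Q-b),\qquad Q(x)=x_1^2-\|\hat x\|^2,\qquad \hat x=(x_2,\dots,x_\rho),
\end{equation}
with $b>0$ and $1\le\rho\le n$. The two sheets are then $x_1=\pm\sqrt{b+\|\hat x\|^2}$.

\begin{definition}
A sheet of \eqref{normal} is \emph{lone} if it is feasible and the other sheet is not. Its \emph{rank} is $\rho$. A lone sheet of rank one is a hyperplane. A lone sheet of rank at least two is \emph{convex} if $g_i=b-Q$ and \emph{concave} if $g_i=Q-b$. A concave lone sheet of $g_i$ is \emph{shielded} if $g_j=-\kappa g_i-c$ for some $j$ and some $\kappa,c>0$.
\end{definition}

Suppose that $m=2$ and the constraints have no common root. Then $g_1$ has a lone sheet precisely when $\{g_2=0\}$ separates $\{g_1=0\}$ in the sense of \cite[Definition 2.1]{NS}.

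\medskip
\noindent{\bf $-$ Examples.} The conclusions below follow from Theorem \ref{main}. All three examples are in $\R^3$, and $Q=x^2-y^2-z^2$.

\begin{example}
Let $g_1=9-Q$ and $g_2=1-x$. This is \cite[Example 2.2]{NS} with one more variable. The lone sheet is convex, so there is an exact SDP. Now reverse the sign of $g_1$. The level sets are unchanged, but
\[
\D=\big\{1\le x\le\sqrt{9+y^2+z^2}\big\}
\]
has no exact SDP.
\end{example}

\begin{example}
Let $g_1=-x^2+3y^2+3z^2+1$ and $g_2=x^2-3y^2-3z^2-2x-y-1$, which extends \cite[Example 2.3]{NS} in the same way. A common root would satisfy $2x+y=0$, and on that plane $g_1=11x^2+3z^2+1>0$. So there is no common root. The right-hand sheet of $g_2$ is lone, concave and not shielded. Hence there is no exact SDP.
\end{example}

\begin{example}\label{exshell}
Let $g_1=(x-\varepsilon)^2-y^2-z^2-49$, $g_2=9-Q$ and $g_3=1-x$, with $\varepsilon\ge0$. For $\varepsilon=0$, the set $\D$ is one component of the shell $\{9\le Q\le49\}$ and has an exact SDP. For every $\varepsilon>0$, Assumption 1 still holds but $g_2$ no longer shields $g_1$, and there is no exact SDP.
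\end{example}

\noindent{\bf $-$ Tools.} We use the classical $\mathcal S$-lemma \cite{PT} and its equality version.

\begin{lemma}[Xia, Wang and Sheu \cite{XWS}]\label{seq}
Let $g$ be a quadratic that is not affine and takes both signs. If $f\ge0$ on $\{g=0\}$, then $f+\lambda g\ge0$ on $\R^n$ for some $\lambda\in\R$.
\end{lemma}

We also use two standard facts about the form $Q$ in \eqref{normal}. If $\rho\ge2$, a quadratic form that vanishes on $\{Q=0\}$ is a multiple of $Q$. If $\rho\ge3$, then $Q$ is irreducible and the real cone $\{Q=0\}$ is Zariski dense in its complex zero set. In that case, finitely many polynomials, none identically zero on the cone, are simultaneously nonzero at some point of it.

\section{Non-existence of an exact SDP at a concave edge}

Assumptions 1 and 2 are not used in this section. Let $G_i$ be the quadratic form on $\R^{n+1}$ with matrix $M(g_i)$, and let $dG_i(p)$ be its differential at $p$. The next theorem concerns an edge of $\D$ along which one face bends in the concave direction. It is stated in homogeneous coordinates because the edge may lie at infinity.

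\begin{theorem}\label{edge}
Suppose there are $p,v\in\R^{n+1}$ and a linear form $\tau$ with the following properties, where $\sigma=dG_1(p)$.
\begin{itemize}
\item[\rm(a)] The forms $\sigma,\tau$ are linearly independent, $G_1(p)=\tau(p)=0$, $\sigma(v)=\tau(v)=0$, and $G_1(v)<0$.
\item[\rm(b)] For each $i\ge2$, either $G_i(p)<0$, or $G_i(p)=0$ and $dG_i(p)=\kappa_i\sigma-c_i\tau$ with $\kappa_i\in\R$, $c_i>0$. The second case occurs at least once.
\end{itemize}
Then $\D$ has no exact SDP.
\end{theorem}

The proof magnifies the edge until it looks like the region
\[
\Omega=\{(y,s,t)\in\R^3:\ s<y^2,\ t>0\}.
\]
On $\Omega$ we also use the coordinates $(y,w,t)$, where $w=y^2-s$. Let $\mathcal K_0$ be the set of strictly convex quadratics in $(y,s,t)$ that are positive on $\overline\Omega$.

We need three lemmas. The first is known \cite{GPT,Sch,Fawzi}, and we include its short proof.

\begin{lemma}\label{sos}
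Let $E\subset\R^n$ be semialgebraic.
\begin{itemize}
\item[\rm(i)] If $\mathcal K\subset\N(E)$ is a nonempty spectrahedral shadow, there is a finite-dimensional space $U$ of semialgebraic functions on $E$ such that each $f\in\mathcal K$ is a sum of squares of elements of $U$.
\item[\rm(ii)] If $U$ is any finite-dimensional space of real functions on $E$, the quadratics that are sums of squares from $U$ form a spectrahedral shadow.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\mathcal K=\{\pi(Z):Z\in\mathcal A,\ Z\succeq0\}$, with $\mathcal A$ an affine space and $\pi$ an affine map. After passing to a face of the semidefinite cone, $\mathcal A$ contains a positive definite matrix. By conic duality, for each $x\in E$ there are a symmetric matrix $R(x)$ and a number $c(x)$ with
\[
\pi(Z)(x)=Z\bullet R(x)^2+c(x)^2\qquad(Z\in\mathcal A).
\]
They can be chosen semialgebraically in $x$. For $Z\succeq0$ we have $Z\bullet R^2=\|Z^{1/2}R\|_F^2$. So we may take $U$ to be the span of $c$ and the entries of $R$.

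(ii) Let $u$ be the column vector formed by a basis of $U$. The pairs $(f,Z)$ with $f=u^TZu$ on $E$ form a linear space. Impose $Z\succeq0$ and project to $f$.
\end{proof}

\begin{lemma}\label{witness}
The quadratic
\[
f_*=y^2-s+st+(3t-s+3y-2)^2
\]
is strictly convex and nonnegative on $\overline\Omega$. For no $d\ge1$ is it a sum of squares in $\R[y,w^{\pm1/d},t^{\pm1/d}]$.
\end{lemma}

\begin{proof}
The leading principal minors of the quadratic part, in the order $y,s,t$, are $10$, $1$ and $1/2$. So $f_*$ is strictly convex. On the face $t=0$ we have $f_*=w+(3y-s-2)^2\ge0$. On the face $w=0$ we have
\begin{equation}\label{face}
f_*=ty^2+\big(3t-(y-1)(y-2)\big)^2\ge0 .
\end{equation}
Thus the convex set $\{f_*<0\}$ misses $\partial\Omega$. It contains the point $(y,s,t)=(3/2,5/2,0)$, which lies outside $\overline\Omega$. Hence it misses $\overline\Omega$.

Suppose that $f_*$ is such a sum of squares, and let $u$ be one of the functions being squared. Put $R=1+|y|+|s|$. Then $|u|\le C(R+t)$ on $\Omega$ for some $C$. Letting $w\to0$ or $t\to0$ shows that $u$ contains no negative powers.

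Write $u=\sum_\mu t^\mu u_\mu(y,w)$. Substitute $t=R,2R,3R,\dots$ and solve the resulting generalized Vandermonde system. This gives
\begin{equation}\label{growth}
|u_\mu(y,w)|\le C'R^{1-\mu}.
\end{equation}
For fixed $w$, the quantity $R$ grows like $y^2$. So $u_0$ has degree at most two in $y$, and for $\mu>0$ we have $u_\mu=p_\mu(w)+q_\mu(w)y$.

At $y=\pm\sqrt w$ we have $s=0$. There \eqref{growth} yields
\[
|q_\mu(w)|\sqrt w\le C'(1+\sqrt w)^{1-\mu}.
\]
Hence $q_\mu(w)\to0$ as $w\to\infty$. Since $q_\mu$ is a polynomial in $w^{1/d}$, it is zero.

On $w=0$, therefore, $y$ and $t$ occur in separate terms of $u$. Collecting all the squares, we obtain vectors $\mathbf a,\mathbf b$ and a vector function $\mathbf c(t)$ with
\[
ty^2+\big(3t-(y-1)(y-2)\big)^2=\|\mathbf ay+\mathbf by^2+\mathbf c(t)\|^2\qquad(y\in\R,\ t\ge0).
\]
At $t=0$ the left side is $(y-1)^2(y-2)^2$. This forces $\mathbf a=-3\mathbf b$ and $\|\mathbf b\|=1$. At $t=2/3$ the left side vanishes at $y=0$, so $\mathbf c(2/3)=0$. The identity at $t=2/3$ now reads
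\[
\tfrac23y^2+(y^2-3y)^2=(y^2-3y)^2,
\]
which is false.
\end{proof}

\begin{lemma}\label{model}
There is no finite-dimensional space $U$ of real functions on $\Omega$ such that every element of $\mathcal K_0$ is a sum of squares from $U$.
\end{lemma}

\begin{proof}
Suppose that $U$ exists. Applying Lemma \ref{sos}(ii) and then (i), we may assume that its elements are semialgebraic.

\emph{Step 1: series expansions.} Each function in a basis of $U$ is continuous outside the zero set of a nonzero polynomial. It is also a root of a squarefree polynomial with coefficients in $\R[y,w,t]$. Let $\Delta(y,w,t)\ne0$ be the product of all the exceptional polynomials, leading coefficients and discriminants. For a large integer $K$,
\[
\Delta(y,w,w^K\zeta)=w^i\zeta^j\big(\delta(y)+w\,\Delta_1(y,w,\zeta)\big),
\]
where $\delta\ne0$ and $\Delta_1$ are polynomials. Fix $y_0\in\R$ with $\delta(y_0)\ne0$. Near $(y,w,\zeta)=(y_0,0,0)$, every factor of $\Delta$ is a monomial in $w,\zeta$ times a unit.

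We apply the Abhyankar--Jung theorem \cite{PR}. It says that a monic polynomial with convergent power series coefficients, whose discriminant has this form, has roots that are convergent power series in $y-y_0$, $w^{1/d}$, $\zeta^{1/d}$ for some $d$. On a small region
\[
|y-y_0|<\eta,\qquad 0<w<\eta,\qquad 0<\zeta<\eta,
\]
each basis function is continuous and so follows a single root. Hence on this region every $u\in U$ is such a series divided by a monomial in $w,\zeta$. We replace $U$ by its restriction to the region.

\emph{Step 2: rescaling.} Substitute
\begin{equation}\label{scale}
y=y_0+\varepsilon Y,\qquad w=\varepsilon^2W,\qquad t=\varepsilon^{2K+1}T,
\end{equation}
so that $\zeta=\varepsilon T/W^K$. Put $S=Y^2-W$. Then $S=(s-2y_0y+y_0^2)/\varepsilon^2$, so the map $(y,s,t)\mapsto(Y,S,T)$ is an affine automorphism of $\Omega$.

As $\varepsilon\to0$ with $Y,W,T$ fixed, each nonzero $u\in U$ equals $\varepsilon^\omega(\bar u+o(1))$ for some order $\omega$. The leading term $\bar u$ is a nonzero element of $\R[Y,W^{\pm1/d},T^{\pm1/d}]$. Choose a basis $u_1,\dots,u_r$ adapted to the filtration of $U$ by order. Its leading terms $\bar u_1,\dots,\bar u_r$ are linearly independent.

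\emph{Step 3: passing to the limit.} As a function of $(y,s,t)$, the quadratic $f_*(Y,S,T)+\varepsilon$ belongs to $\mathcal K_0$. So there are matrices $Z_\varepsilon\succeq0$ with
\[
f_*(Y,S,T)+\varepsilon=\mathbf u_\varepsilon^TZ_\varepsilon\mathbf u_\varepsilon,\qquad
\mathbf u_\varepsilon=(\varepsilon^{-\omega_1}u_1,\dots,\varepsilon^{-\omega_r}u_r)^T .
\]
Here $\mathbf u_\varepsilon$ converges pointwise to $\bar{\mathbf u}=(\bar u_1,\dots,\bar u_r)^T$. Evaluating at $r$ points where the values of $\bar{\mathbf u}$ form a basis of $\R^r$ shows that $Z_\varepsilon$ stays bounded. A limit point $Z\succeq0$ satisfies $f_*=\bar{\mathbf u}^TZ\bar{\mathbf u}$. This contradicts Lemma \ref{witness}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{edge}]
Scale $v$ so that $G_1(v)=-1$. The vectors $p,v$ are independent, and both lie in $\ker\sigma\cap\ker\tau$. Extend them to a basis $p,v,e_2,e_3,\dots,e_n$ of $\R^{n+1}$ such that $(\sigma,\tau)$ takes the value $(1,0)$ at $e_2$, the value $(0,1)$ at $e_3$, and the value $(0,0)$ at the other $e_j$. For $z=(y,s,t,\xi)\in\R^3\times\R^{n-3}$, put
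\[
T_\varepsilon(z)=p+\varepsilon^2yv+\varepsilon^4se_2+\varepsilon^3te_3+\varepsilon^3\sum_{j\ge4}\xi_je_j .
\]
As $\varepsilon\downarrow0$, uniformly for $z$ in compact sets,
\begin{equation}\label{limit}
\varepsilon^{-4}G_1(T_\varepsilon z)\to s-y^2,\qquad \varepsilon^{-3}G_i(T_\varepsilon z)\to-c_it .
\end{equation}
The second limit holds for those $i\ge2$ with $G_i(p)=0$. For the other $i\ge2$ we have $G_i(T_\varepsilon z)\to G_i(p)<0$.

Let $\phi\in\mathcal K_0$ and $\tilde\phi(z)=\phi(y,s,t)+\|\xi\|^2$. There is a unique quadratic form $F_\varepsilon$ on $\R^{n+1}$ with $F_\varepsilon(T_\varepsilon z)=\tilde\phi(z)$. It is positive definite on the hyperplane spanned by $v,e_2,\dots,e_n$. Every vector outside this hyperplane is a multiple of some $T_\varepsilon z$.

The set $\{\tilde\phi\le0\}$ is compact and disjoint from $\overline\Omega\times\R^{n-3}$. By \eqref{limit}, for small $\varepsilon$ each of its points satisfies $G_i(T_\varepsilon z)>0$ for some $i$. Hence $F_\varepsilon\ge0$ wherever all $G_i\le0$. In particular, $F_\varepsilon(1,\cdot)\in\N(\D)$.

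Suppose now that $\D$ has an exact SDP. Lemma \ref{sos}(i) gives a space $U$ of some dimension $r$ for $\N(\D)$. Every sum of squares from $U$ is a sum of $r$ squares. By \eqref{limit}, for each $q\in\Omega$ we can choose $z_k(q)\to(q,0)$ such that, for all large $k$,
\[
T_{1/k}(z_k(q))=\beta_k(q)\,\big(1,x_k(q)\big),\qquad \beta_k(q)\ne0,\quad x_k(q)\in\D .
\]
For the finitely many remaining $k$, choose $\beta_k(q)$ and $x_k(q)\in\D$ arbitrarily. Let $U_k$ be the space of functions $q\mapsto\beta_k(q)u(x_k(q))$ with $u\in U$.

Fix a free ultrafilter on the positive integers. Let $U_\infty$ consist of all finite pointwise limits, along this ultrafilter, of sequences $u_k\in U_k$. This is a vector space. Any $r+1$ of its elements have zero determinant at any $r+1$ points, since this is true in each $U_k$. So $\dim U_\infty\le r$.

For $\phi\in\mathcal K_0$, the representations of $F_{1/k}(1,\cdot)$ give functions $u_{jk}\in U_k$ such that, for each $q$ and all large $k$,
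\[
\tilde\phi(z_k(q))=\sum_{j=1}^ru_{jk}(q)^2 .
\]
The left side tends to $\phi(q)$, so each $u_{jk}(q)$ is bounded in $k$. In the limit, $\phi$ is a sum of squares from $U_\infty$. This contradicts Lemma \ref{model}.
\end{proof}

As a first application, we show that the non-alternation hypothesis of \cite{NS} cannot be avoided by enlarging the SDP. Common roots are allowed here. The new implication is (a)$\Rightarrow$(b).

\begin{corollary}\label{converse}
Let $m=2$, and let $g_1,g_2$ be negative at a common point. Suppose that $M(g_1)$ has at least three negative eigenvalues. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\D$ has an exact SDP.
\item[\rm(b)] Neither constraint takes both signs on the zero set of the other.
\item[\rm(c)] The $\mathcal S$-procedure \eqref{sproc} is lossless.
\end{itemize}
\end{corollary}

\begin{proof}
Note that $g_1$ is not affine. The implication (c)$\Rightarrow$(a) is clear.

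(b)$\Rightarrow$(c). Suppose first that $g_2\ge0$ on $\{g_1=0\}$. Lemma \ref{seq} gives $g_2+\lambda g_1\ge0$, and $\lambda<0$ because of the common negative point. So $\D=\{g_2\le0\}$ and the $\mathcal S$-lemma applies.

Otherwise $\{g_1=0\}\subset\D$, and each $f\in\N(\D)$ satisfies $f+\lambda g_1\ge0$ for some $\lambda$. If $\lambda\ge0$ we are done. If $\lambda<0$, then $f\ge0$ on $\{g_1\ge0\}\cup\D\supset\{g_2\le0\}$, and the $\mathcal S$-lemma applies again.

(a)$\Rightarrow$(b). If $g_2$ does not take both signs on $\{g_1=0\}$, then $\pm g_2+\lambda g_1\ge0$ with $\lambda\ne0$, and (b) follows. So suppose that it does. We show that Theorem \ref{edge} applies.

The nonsingular points of the real projective quadric $\{G_1=0\}$ are dense in it. They form a manifold of dimension $n-1$, which is connected by the eigenvalue hypothesis. The zero set of $G_2$ disconnects this manifold, so it has dimension at least $n-2$ there. Hence there is a connected analytic submanifold $\Gamma\subset\R^{n+1}$ of dimension $n-1$ on which $G_1=G_2=0$ and $dG_1\ne0$.

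Write $M_i=M(g_i)$, and suppose that $M_2x=\lambda(x)M_1x$ for all $x\in\Gamma$. By symmetry of $M_1$ and $M_2$,
\[
\big(\lambda(x)-\lambda(x')\big)\,x^TM_1x'=0\qquad(x,x'\in\Gamma).
\]
The form $G_1$ cannot vanish on a subspace of codimension at most two, because it has three negative eigenvalues. So the second factor is not identically zero, and by analyticity $\lambda$ is constant. For the same reason $\Gamma$ is not open in its linear span, so this span has dimension at least $n$. Thus $M_2-\lambda M_1$ has rank at most one and is semidefinite. This is impossible, since $G_2$ takes both signs on $\{G_1=0\}$.

So $dG_1(p)$ and $dG_2(p)$ are independent at some $p\in\Gamma$. Their common kernel has codimension two, so it contains a vector $v$ with $G_1(v)<0$. Apply Theorem \ref{edge} with $\tau=-dG_2(p)$.
\end{proof}

For example, take two balls in $\R^3$ whose boundaries cross. Their intersection has an exact SDP \cite{KOY,Burer}, but the closure of their difference has none.

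\section{Solving (P) under Assumptions 1 and 2}

We begin with an $\mathcal S$-procedure for one component of a hyperbolic shell. Let $Q$ be as in \eqref{normal}, with $\rho\ge2$. For $t>0$ and $0<a\le b$, put
\[
K_t=\big\{x_1\ge\sqrt{t+\|\hat x\|^2}\big\},\qquad H_{a,b}=\{x_1>0,\ a\le Q\le b\}.
\]
Let $\mathcal L_t$ be the cone of affine functions $v_0+v_1x_1+\hat v^T\hat x$ with
\[
v_1\ge\sqrt{v_0^2/t+\|\hat v\|^2}.
\]
By the Cauchy--Schwarz inequality, these functions are nonnegative on $K_t$.

\begin{theorem}\label{shell}
A quadratic $f$ is nonnegative on $H_{a,b}$ if and only if there are $\mu\in\R$ and affine functions $\ell_a,\ell_b$ such that
\begin{gather}
f+\mu(Q-a)-\ell_a\ge0,\qquad f+\mu(Q-b)-\ell_b\ge0\qquad\text{on }\R^n,\label{c1}\\
(1-\theta)\ell_a+\theta\ell_b\in\mathcal L_{(1-\theta)a+\theta b}\qquad(0\le\theta\le1).\label{c2}
\end{gather}
It is nonnegative on $K_a$ if and only if the first inequality in \eqref{c1} holds for some $\mu\le0$ and $\ell_a\in\mathcal L_a$. Both descriptions are SDPs of size $O(n)$.
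\end{theorem}

The statement about $K_a$ is a projective form of a theorem of Sturm and Zhang \cite{SZ}. The reflection in Case 1 below is a familiar device from the theory of hidden convexity \cite{BT}.

\begin{proof}
\emph{Sufficiency.} At a point of $H_{a,b}$, write $Q(x)=(1-\theta)a+\theta b$. Averaging the inequalities \eqref{c1} with these weights gives $f(x)\ge(1-\theta)\ell_a(x)+\theta\ell_b(x)\ge0$. The case of $K_a$ is immediate.

\emph{Reduction to a diagonal problem.} In each description, the certificates form a closed convex cone. For $f=0$ the only certificate is zero: $\mu=0$ because $Q$ is indefinite, and a constant function in $\mathcal L_t$ is zero. Hence the set of $f$ that have a certificate is closed. It therefore suffices to treat $f+\varepsilon\|x\|^2$ for $\varepsilon>0$.

Every vector in $\{Q=0\}$ is, up to sign, an asymptotic direction of the sheet $\partial K_a$. So we may assume that the quadratic part of $f$ is positive on $\{Q=0\}\setminus\{0\}$. By Finsler's lemma, it becomes positive definite after adding a multiple of $Q$. The two forms are then simultaneously diagonalizable.

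The diagonalizing change of coordinates can be chosen to preserve $Q$ and $K_a$. It then preserves each $\mathcal L_t$. Let $-\alpha$ be the coefficient of $x_1^2$ in $f$. With $x'=(x_2,\dots,x_n)$, we have
\[
f+\alpha Q=\beta x_1+\chi(x'),
\]
where $\chi$ is a strictly convex quadratic.

\emph{Case 1: $\beta<0$.} For $x_1\ge0$ we have $f(-x_1,x')\ge f(x_1,x')$. So $f\ge0$ on all of $\{a\le Q\le b\}$. Lemma \ref{seq} gives $f+\mu_a(Q-a)\ge0$ and $f+\mu_b(Q-b)\ge0$. Take $\ell_a=\ell_b=0$. If $\mu_a\le0$, take $\mu=\mu_a$. If $\mu_b\ge0$, take $\mu=\mu_b$. Otherwise $f\ge0$ on $\{Q\le a\}$ and on $\{Q\ge b\}$ as well, and we take $\mu=0$.

For $K_a$, the same reflection gives $f\ge0$ on $\{Q\ge a\}$, and the $\mathcal S$-lemma applies.

\emph{Case 2: $\beta\ge0$.} Take $\mu=\alpha$, and let $t\in\{a,b\}$. On the sheet $\partial K_t$, the function $f$ equals
\[
\chi(x')+\beta\sqrt{t+\|\hat x\|^2}-\alpha t .
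\]
This is convex and coercive in $x'$. So $f$ attains its minimum over the sheet at some point $p=(p_1,p')$. Define
\[
\ell_t(x)=\beta\Big(x_1-\frac{t+\hat p^T\hat x}{p_1}\Big).
\]
Then $f+\alpha(Q-t)-\ell_t$ is a convex function of $x'$ alone. It is stationary at $p'$, where its value is $f(p)\ge0$. This proves \eqref{c1}.

Both $\ell_a$ and $\ell_b$ satisfy $v_1=\beta$ and $v_0^2/t+\|\hat v\|^2=\beta^2$. The function $(v_0,\hat v,t)\mapsto v_0^2/t+\|\hat v\|^2$ is convex, so \eqref{c2} follows. For $K_a$ we also have $\alpha\le0$, because $f$ is bounded below along the positive $x_1$-axis.

\emph{Size.} Only \eqref{c2} with $a<b$ needs comment. Put $r^2=(1-\theta)a+\theta b$. The coefficients $v_0,v_1,\hat v$ are affine in $r^2$, and the condition becomes
\[
\|(v_0,r\hat v)\|\le rv_1\qquad(\sqrt a\le r\le\sqrt b).
\]
This says that an arrow matrix of order $\rho+1$, cubic in $r$, is positive semidefinite on the interval. By the matrix Markov--Luk\'acs theorem \cite{DS}, that holds exactly when the matrix equals $(r-\sqrt a)S_1(r)+(\sqrt b-r)S_2(r)$, where $S_1,S_2$ are matrix sums of squares of degree two.
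\end{proof}

Next we remove the constraints that do not alternate. This is the principle behind [Hollows] \cite{YAB,JY}. Let $I$ be the set of indices $i$ such that $g_i$ is not affine and $\{g_i=0\}\subset\D$. Put
\[
\D^+=\D\cup\bigcup_{i\in I}\{g_i>0\}.
\]

\begin{lemma}\label{fill}
Let Assumption 1 hold. A quadratic $f$ lies in $\N(\D)$ if and only if either $f\in\N(\D^+)$, or $f+\lambda g_i\ge0$ on $\R^n$ for some $i\in I$ and $\lambda\ge0$.

The set $\D^+$ is closed. Its boundary is the union of the lone sheets and the feasible sheets of affine constraints. Near such a sheet of $g_j$, it coincides with $\{g_j\le0\}$.
\end{lemma}

\begin{proof}
The ``if'' part is clear. Let $f\in\N(\D)$. For each $i\in I$, Lemma \ref{seq} gives $f+\lambda_ig_i\ge0$. If every $\lambda_i$ is negative, then $f\ge0$ on every set $\{g_i>0\}$ with $i\in I$, and so on $\D^+$.

For $i\in I$ we have $\{g_i\ge0\}\subset\D^+$, so $\D^+$ is closed. Its boundary lies in $\partial\D$. At a point of $\partial\D$, exactly one constraint $g_j$ vanishes and all others are negative. If $j\in I$, the point is interior to $\D^+$. If $j\notin I$, then $\D^+$ coincides with $\{g_j\le0\}$ near the point.
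\end{proof}

\begin{theorem}\label{main}
Let Assumption 1 hold.
\begin{itemize}
\item[\rm(i)] If there is no lone sheet, the $\mathcal S$-procedure is lossless with a single multiplier. Here, if two affine constraints $g_i,g_j$ have feasible sheets, the constraint $-g_ig_j\le0$ is to be added.
\item[\rm(ii)] If there is a lone sheet, the $\mathcal S$-procedure is not lossless.
\item[\rm(iii)] Let Assumption 2 hold as well. Then $\D$ has an exact SDP if and only if every concave lone sheet is shielded. In that case, $O(m)$ matrix inequalities of size $O(n)$ suffice.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Feasible sheets of affine constraints are disjoint, hence parallel, and there are at most two of them. By Lemma \ref{fill}, $\D^+$ is $\R^n$, a half-space $\{g_i\le0\}$, or a slab $\{-g_ig_j\le0\}$. Apply Lemma \ref{fill} and the $\mathcal S$-lemma.

(ii) Let $p$ lie on a lone sheet of $g_i$, and let $q$ lie on the other sheet. By Assumption 1, there is a small $\theta>0$ such that
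\begin{equation}\label{mix}
(1-\theta)g_j(p)+\theta g_j(q)\le0\qquad(j=1,\dots,m).
\end{equation}
Let $P$ be a positive semidefinite form on $\R^{n+1}$ whose kernel is spanned by $(1,p)$ and $(1,q)$. The segment $[p,q]$ is not contained in $\{g_i=0\}$. So on this kernel $G_i$ vanishes only at multiples of $(1,p)$ and $(1,q)$. Since $q$ is infeasible, the form $P-G_i$ is nonnegative on the cone $\{G_j\le0\text{ for all }j\}$ and vanishes there only at multiples of $(1,p)$.

Choose a quadratic $f_0$ with $f_0(p)>0$ and $(1-\theta)f_0(p)+\theta f_0(q)<0$. By compactness of the unit sphere of that cone,
\[
f=f_0+C\big(P(1,\cdot)-g_i\big)
\]
lies in $\N(\D)$ for large $C$. But $(1-\theta)f(p)+\theta f(q)<0$. Together with \eqref{mix}, this excludes multipliers as in \eqref{sproc}.

(iii) By Lemma \ref{fill},
\begin{equation}\label{sum}
\N(\D)=\N(\D^+)-\sum_{i\in I}\R_+\,g_i .
\end{equation}
So for existence it is enough to represent $\N(\D^+)$. We distinguish three cases.

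\medskip
$\odot$ \emph{There is no concave lone sheet.} Let $\Sigma$ be a convex lone sheet and $K$ its convex hull. We claim that no other boundary sheet $\Sigma'$ of $\D^+$ meets $K$. Such a sheet would lie in the interior of $K$. It is not a hyperplane, since $K$ contains none. So it is a convex lone sheet, and its convex hull $K'$ lies in the interior of $K$.

The constraint of $\Sigma'$ confines $\D$ to $K'\cup K''$, where $K''$ is the convex hull of the opposite sheet. Since $\Sigma$ is feasible and misses $K'$, it lies in $K''$. Then $K'\subset K\subset K''$, which is absurd. This proves the claim.

It follows that $K$ is a connected component of $\D^+$. The remaining components are bounded by parallel hyperplanes, so each is a half-space, a slab or $\R^n$. There are at most $m$ components in all. Each has an exact SDP, by Theorem \ref{shell} or the $\mathcal S$-lemma. The cone $\N(\D^+)$ is the intersection of their cones.

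\medskip
For the other two cases, let $\Sigma$ be a concave lone sheet. We may assume that $g_1=Q-b$ and $\Sigma=\partial K_b$, with $\rho\ge3$ by Assumption 2. Sort the constraints $g_i$, $i\ge2$, into three types.
\begin{itemize}
\item[(A)] The quadratic part $A_i$ of $g_i$ is not a multiple of $Q$.
\item[(B)] $g_i=\kappa_iQ+\lambda_i+\text{const}$, with a linear form $\lambda_i\ne0$.
\item[(C)] $g_i=\kappa_iQ+\text{const}$.
\end{itemize}
By the facts recalled in Section 2, there is a vector $e$ with $Q(e)=0$ and $e_1>0$ at which all $A_i$ of type (A) and all $\lambda_i$ of type (B) are nonzero. Let $\bar e=(e_1,-\hat e,0)/(4e_1^2)$. For $R\ne0$, the point
\[
x(R,t)=Re+(t/R)\,\bar e
\]
satisfies $Q=t$. As $|R|\to\infty$, a constraint of type (A) grows like $R^2A_i(e)$ at this point, and one of type (B) like $R\lambda_i(e)$.

For $R>0$ we have $x(R,b)\in\Sigma$, so $A_i(e)<0$ and $\lambda_i(e)<0$. For $R<0$ the point $x(R,b)$ lies on the infeasible sheet. Constraints of types (A) and (C) are negative there when $|R|$ is large. So type (B) must occur.

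A constraint of type (C) is negative on $\Sigma$. It is therefore a positive multiple either of $Q-b_i$ with $b_i>b$, or of $a_i-Q$ with $a_i<b$. The first kind is implied by $g_1\le0$. The second kind occurs exactly when $\Sigma$ is shielded.

\medskip
$\odot$ \emph{Some concave lone sheet $\Sigma$ is not shielded.} Delete the constraints of type (C), which does not change $\D$. Write vectors of $\R^{n+1}$ as $(x_0,x)$, and take $p=(0,e)$ and $\tau=x_0$. Since $\rho\ge3$, there is a nonzero $\hat v$ orthogonal to $\hat e$. Let $v$ have $\hat x$-component $\hat v$ and all other components zero.

Then condition (a) of Theorem \ref{edge} holds. For type (A) we have $G_i(p)=A_i(e)<0$. For type (B) we have $G_i(p)=0$ and $dG_i(p)=\kappa_i\sigma+\lambda_i(e)\tau$. So condition (b) holds too, and there is no exact SDP.

\medskip
$\odot$ \emph{There is a concave lone sheet $\Sigma$, and all such sheets are shielded.} Let $a$ be the largest $a_i$. The point $x(R,a)$ is feasible for large positive $R$. It is infeasible for large negative $R$, because type (B) occurs. So $\{Q=a\}$ is disconnected. This means that $a>0$ and that $\partial K_a$ is a lone sheet.

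We claim that $\D^+$ has no boundary sheets other than $\partial K_a$ and $\partial K_b$. The form $Q$ is bounded on $\D$ but on no hyperplane. So any boundary sheet $\Sigma'$ is a lone sheet of rank at least two, say of $g_k$.

Since $Q$ is bounded on $\Sigma'$, it vanishes on the null cone of the quadratic part of $g_k$. Hence $Q-\kappa g_k$ is affine for some $\kappa\ne0$. This affine function is bounded on the convex hull of $\Sigma'$, whose recession cone has nonempty interior. So it is constant, and $g_k$ is $g_1$ or is of type (C). As $\Sigma'$ is feasible, it must be $\partial K_a$ or $\partial K_b$. This proves the claim.

By Lemma \ref{fill}, $\D^+=H_{a,b}$. Theorem \ref{shell} and \eqref{sum} now give an exact SDP.
\end{proof}

\subsection{Finding the optimal value when no SDP is exact}

Every problem in [One-Active] can still be solved by several SDPs and a test. For each constraint, minimize $f$ over the feasible part of its zero set. That part is empty, a hyperplane, a whole quadric (use Lemma \ref{seq}), or a curved lone sheet (use Theorem \ref{shell} with $a=b$). Let $\gamma$ be the least of the values found. If $\gamma=-\infty$, we are done.

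Otherwise $\{f<\gamma\}$ misses $\partial\D$. It has at most two components, and each lies inside $\D$ or is disjoint from it. Test one point from each component. If no test point is feasible, the optimal value is $\gamma$. If one is feasible, the optimal value is $\inf_{\R^n}f$, since $f$ has this infimum on each component.

\section{Final Discussions}

Theorem \ref{main} shows in what sense alternation without common roots makes (P) hard. The optimal value can always be found from at most $m$ SDPs and a two-point test. What an unshielded concave sheet of rank at least three rules out is a single SDP that serves all objectives. The cause is an edge at infinity, which a picture of the affine level sets does not show. In a concentric shell the two walls are tangent along that edge, and the obstruction disappears.

We have not settled the case excluded by Assumption 2, which includes \cite[Example 2.3]{NS} in its original planar form. There the edge at infinity consists of isolated points, so no direction $v$ as in Theorem \ref{edge} is available. The answer may well be different in the plane: Zhang, Ouyang and Yang \cite[2026]{ZOY} obtain a finite semidefinite formulation for a square truncated by a hyperbola.

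\end{document}
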